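\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{{\sf T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\itr}{int}
\DeclareMathOperator{\tr}{tr}

\title{Multiplicative updates for factorizations over arbitrary proper cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A factorization of a non-negative matrix $X$ over a proper cone $\K\subseteq\R^d$ consists of vectors $a_i\in\K^*$ and $b_j\in\K$ with $X_{ij}=\la a_i,b_j\ra$. Soh and Varvitsiotis extended the Lee--Seung multiplicative update to symmetric cones, and proved a majorization theorem showing that it never increases the squared loss. In this paper we extend their theorem to every proper cone, assuming neither self-duality nor homogeneity. We show that a tightest majorizer of the resulting kind always exists if and only if the cone is linearly isomorphic to a symmetric cone, in which case it is theirs. We also construct a closed-form update from any logarithmically homogeneous self-concordant barrier, with parameter $\nu$. When one factor is fixed, $k$ such updates fit a column $x$ to within $(16\nu+o(1))\|x\|^2/k$ of the optimal loss, from every interior starting point, and the order $\nu/k$ is attained. Finally, if updates are repeated until a cone membership test is passed, every limit point of the alternating algorithm is a KKT point, even on the boundary of the cone.
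\end{abstract}

\section{Introduction}

Linear optimization over a convex set becomes a conic program once the set is written as a projection of an affine slice of a cone $\K$. Such a description is called a \emph{lift}. By results of Yannakakis \cite{Yan} and of Gouveia, Parrilo, and Thomas \cite{GPT}, lifts of a polytope are governed by the \emph{cone factorizations} of its slack matrix. For $X\in\R^{m\times n}_+$, these are families $a_1,\ldots,a_m\in\K^*$ and $b_1,\ldots,b_n\in\K$ with
\[
X_{ij}=\la a_i,b_j\ra\quad\text{for all } i\in[m],\ j\in[n].
\]
The non-negative orthant gives Non-negative Matrix Factorization (NMF), and the cone of positive semidefinite (PSD) matrices gives PSD factorization. Both cones are \emph{symmetric}, that is, self-dual and homogeneous. The link with lifts does not need symmetry, and many cones used in optimization lack it. Examples are the exponential cone and most power cones and hyperbolicity cones.

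\paragraph{Computing cone factorizations.}
A standard method for NMF is the multiplicative update of Lee and Seung \cite{LS}. Soh and Varvitsiotis extended it first to the PSD cone \cite{SV1} and then to all symmetric cones \cite{SV2}. The latter method is the symmetric-cone multiplicative update (SCMU) algorithm. Their main theorem \cite[Theorem 4.1]{SV2} is the inequality
\begin{equation}\label{eq:SV}
\A^\T\A\preceq P(b^{-1}\#\A^\T\A b),\qquad\text{where }\A b=(\la a_1,b\ra,\ldots,\la a_m,b\ra)^\T .
\end{equation}
Here $P$ is the quadratic representation and $\#$ is the geometric mean of the underlying Jordan algebra. The proof uses a Jordan-algebraic form of Lieb's concavity theorem. They deduce that the squared loss is non-increasing, and they also show that interior fixed points are stationary. To our knowledge, \eqref{eq:SV} is still the most general result of its kind with respect to the cone.

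Convergence guarantees are known in neighbouring settings. Lin \cite{Lin} proves stationarity of limit points for a modified update on the orthant. Zhao \cite{Zhao} and Chu and Li \cite{CL} give rates for multiplicative gradient methods with logarithmically homogeneous objectives, over symmetric cones and the simplex respectively. First-order methods that use the Hessian of a barrier go back to Dikin \cite{Dik}; Dvurechensky and Staudigl \cite{DS} analyze such methods on general cones by decreasing a barrier-penalized objective. Closest to our rate analysis, De Marchi, Malitsky, and Taylor \cite{DMT} show that mirror descent with a logarithmic barrier has rate $O(\log k/k)$. They also show that the logarithm is absent for linear objectives but cannot be removed in general.

\paragraph{Contributions.}
We introduce the \emph{general-cone multiplicative update} (GCMU) algorithm. As in \cite{LS,SV2}, a column $x$ of $X$ is fitted by updates $b\leftarrow M\A^\T x$, with no step size or projection. In the SCMU algorithm, $M$ maps $\K^*$ \emph{onto} $\K$. We ask only that it map $\K^*$ \emph{into} $\K$, and we prove the following for every proper cone.
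\begin{enumerate}
\item Every positive definite $M$ of this kind with $M\A^\T\A b=b$ satisfies $\A^\T\A\preceq M^{-1}$, so the loss is non-increasing (Theorem \ref{thm:major}). This contains \eqref{eq:SV}. Such an $M$ always exists, and any self-concordant barrier that is logarithmically homogeneous gives one in closed form.
\item Among these matrices there is a canonical one, which is the best up to a factor $d$. It is always exactly the best if and only if the cone is symmetric in suitable coordinates, and it then yields the SCMU algorithm (Theorem \ref{thm:best}).
\item With one factor fixed, the closed-form update converges to the optimal loss at rate $O(1/k)$, with no logarithm and no nondegeneracy assumption. The asymptotic constant is independent of the conditioning of $\A$ and of the starting point (Theorem \ref{thm:rate}). It is sharp for this update up to an absolute factor.
\item With repeated updates, every limit point of the alternating algorithm satisfies the full Karush--Kuhn--Tucker (KKT) conditions (Theorem \ref{thm:kkt}). This includes boundary points, which are the relevant ones for slack matrices, since these have zeros in every row and column.
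\end{enumerate}
The last two guarantees go beyond \cite{SV2} even for symmetric cones. They concern the closed-form update, and we do not claim them for the SCMU algorithm.

\paragraph{Paper Organization.}
Section 2 collects the facts we need about cones and barriers. Section 3 derives the algorithm, and Section 4 proves the four theorems. Section 5 gives an example showing that the rate is sharp.

\section{Proper Cones and Self-Concordant Barriers}

The material in this section is standard; see \cite{FK,NN} for proofs. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\preceq$ for the Loewner order on symmetric matrices.

\medskip\noindent{\bf Proper cones.}
A cone $\K\subseteq\R^d$ is \emph{proper} if it is closed, convex, and pointed, and has non-empty interior. Its dual $\K^*$ is then proper, and $\K^{**}=\K$. If $q\in\K^*$ and $v\in\K$ are non-zero and one of them is an interior point, then $\la q,v\ra>0$. For $b\in\itr\K$, the order interval
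\[
[-b,b]_\K=\{v: b\pm v\in\K\}
\]
is a compact neighbourhood of the origin.

\medskip\noindent{\bf Symmetric cones.}
A proper cone is symmetric if $\K^*=\K$ and its linear automorphisms act transitively on $\itr\K$. We use a single fact from the Jordan-algebraic theory (see \cite[Section 2]{SV2}). For $s,b\in\itr\K$,
\begin{equation}\label{eq:mean}
P(b\#s^{-1})\succ0,\qquad P(b\#s^{-1})\K=\K,\qquad P(b\#s^{-1})s=b,
\end{equation}
and the inverse of this matrix is $P(b^{-1}\#s)$.

\medskip\noindent{\bf Barriers.}
A \emph{$\nu$-barrier} for $\K$ is a convex $C^3$ function $F$ on $\itr\K$ that tends to infinity at the boundary and satisfies
\[
|\nabla^3F(b)[h,h,h]|\le2\la h,\nabla^2F(b)h\ra^{3/2},\qquad F(tb)=F(b)-\nu\log t\quad(t>0).
\]
Every proper cone has a $\nu$-barrier with $\nu\le d$ \cite{Hil}. We set $u(b)=-\nabla F(b)$ and $H(b)=\nabla^2F(b)\succ0$. The local norms are $\|h\|_b=\la h,H(b)h\ra^{1/2}$ and $\|q\|_b^*=\la q,H(b)^{-1}q\ra^{1/2}$. By \cite[Chapter 2]{NN},
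\begin{align}
&u(tb)=t^{-1}u(b),\quad H(tb)=t^{-2}H(b),\quad H(b)b=u(b),\quad\la u(b),b\ra=\nu,\label{eq:homog}\\
&\|q\|_b^*\le\la q,b\ra\quad\text{for all }q\in\K^*,\label{eq:dikin}\\
&\|z\|_b\le\la u(b),z\ra\quad\text{for all }z\in\K,\label{eq:recession}\\
&\|u(b+h)-u(b)+H(b)h\|_b^*\le2\|h\|_b^2\quad\text{if }\|h\|_b\le\tfrac12.\label{eq:taylor}
\end{align}
Inequality \eqref{eq:dikin} says that the Dikin ellipsoid $\{b+h:\|h\|_b\le1\}$ lies in $\K$. Inequality \eqref{eq:taylor} follows by integrating the bounds $(1-t\|h\|_b)^2H(b)\preceq H(b+th)\preceq(1-t\|h\|_b)^{-2}H(b)$ over $t\in[0,1]$. By \eqref{eq:recession}, $F$ is non-increasing along directions in $\K$.

\section{Deriving the General-Cone Multiplicative Update Algorithm}

From now on $\K\subseteq\R^d$ is any proper cone. We assume that $X\in\R_+^{m\times n}$ has no zero row or column, since these are fitted exactly by zero vectors. We minimize
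\[
L(a,b)=\frac12\sum_{i,j}\big(X_{ij}-\la a_i,b_j\ra\big)^2\qquad\text{over }a_i\in\K^*,\ b_j\in\K,
\]
one family at a time. For fixed $a_1,\ldots,a_m\in\itr\K^*$, each column $x$ of $X$ gives the sub-problem
\begin{equation}\label{eq:sub}
\min_{b\in\K}\ f(b)=\tfrac12\|\A b-x\|^2 .
\end{equation}
At a point $b\in\itr\K$ we have $\nabla f(b)=s-y$, where
\[
s=\A^\T\A b=\sum_i\la a_i,b\ra a_i\in\itr\K^*,\qquad y=\A^\T x=\sum_ix_ia_i\in\itr\K^*.
\]
Following \cite{LS,SV2}, we take $M\succ0$ and consider the quadratic model
\begin{equation}\label{eq:model}
z\mapsto f(b)+\la s-y,z-b\ra+\tfrac12\la z-b,M^{-1}(z-b)\ra .
\end{equation}
Its minimizer over $\R^d$ is $b-Ms+My$. This equals $My$ if $Ms=b$, and it then lies in $\itr\K$ if also $M\K^*\subseteq\K$. We therefore define the set of \emph{scalings} of a pair $(s,b)\in\itr\K^*\times\itr\K$ to be
\[
\M(s,b)=\{M\succeq0:\ Ms=b,\ M\K^*\subseteq\K\}.
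\]
This set is closed and convex. It is bounded, because its members map $[-s,s]_{\K^*}$ into $[-b,b]_\K$.

The inclusion $M\K^*\subseteq\K$ is unavoidable if $M$ is to depend only on $(s,b)$ and always give a feasible update. Indeed, let $q_1\in\itr\K^*$, scaled so that $q_2=s-q_1\in\itr\K^*$. The data $a_i=q_i/\la q_i,b\ra^{1/2}$ and $x=(1,0)^\T$ give $\A^\T\A b=s$, and $M\A^\T x$ is a positive multiple of $Mq_1$.

To construct a scaling, fix a $\nu$-barrier, write $H=H(b)$, and define the \emph{barrier scaling}
\begin{equation}\label{eq:D}
D(s,b)=\frac{bb^\T+\Pi}{\la s,b\ra},\qquad\text{where }\ \Pi=H^{-1}-\frac{H^{-1}ss^\T H^{-1}}{\la s,H^{-1}s\ra}.
\end{equation}
This is the Davidon--Fletcher--Powell correction of $H^{-1}/\la s,b\ra$ for the equation $Ms=b$. Sets of matrices solving this equation, and quasi-Newton corrections of barrier Hessians, are familiar from interior-point methods \cite{Tun,DA}. The additional property we need is that \eqref{eq:D} maps $\K^*$ into $\K$.

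\begin{lemma}\label{lem:D}
The matrix $D(s,b)$ is positive definite and belongs to $\M(s,b)$. Moreover, $D(ts,tb)=D(s,b)$ for all $t>0$.
\end{lemma}
\begin{proof}
The matrix $H^{1/2}\Pi H^{1/2}$ is the orthogonal projection onto $(H^{-1/2}s)^\perp$. Hence
\begin{equation}\label{eq:Pi}
0\preceq\Pi\preceq H^{-1},\qquad\Pi H\Pi=\Pi,\qquad\ker\Pi=\R s .
\end{equation}
As $\la s,b\ra>0$, we get $D(s,b)\succ0$ and $D(s,b)s=b$. For $q,q'\in\K^*$, the Cauchy--Schwarz inequality and \eqref{eq:dikin} give
\[
|\la q',\Pi q\ra|\le\|q\|_b^*\|q'\|_b^*\le\la q,b\ra\la q',b\ra .
\]
Thus $\la q',D(s,b)q\ra\ge0$, so $D(s,b)q\in\K^{**}=\K$. The last claim follows from \eqref{eq:homog}.
\end{proof}

Written out, the update with the barrier scaling is
\begin{equation}\label{eq:update}
b\leftarrow\frac{\la y,b\ra\,b+H^{-1}(y-\lambda s)}{\la s,b\ra},\qquad\text{where }\ \lambda=\frac{\la s,H^{-1}y\ra}{\la s,H^{-1}s\ra}.
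\end{equation}
The $a_i$ are updated in the same way, with $\K$ and $\K^*$ exchanged and with a barrier for $\K^*$. Algorithm \ref{algo} gives the whole method. It allows several updates of a factor before switching to the other, as Gillis and Glineur \cite{GG} do for NMF.

\begin{algorithm}[h]
\caption{General-Cone Multiplicative Update (GCMU) algorithm}\label{algo}
\textbf{Input:} $X$, starting points $a_i\in\itr\K^*$ and $b_j\in\itr\K$, and tolerances $\tau_t\in(0,\infty]$.

\smallskip
For rounds $t=1,2,\ldots$: refine every $a_i$, and then every $b_j$, with tolerance $\tau_t$.

\smallskip
To \emph{refine} $b=b_j$ with tolerance $\tau$, set $y=\A^\T X_{:j}$ and do the following.
\begin{enumerate}
\item Set $s=\A^\T\A b$ and $\rho=\la y,b\ra/\la s,b\ra$.
\item Choose a positive definite $M\in\M(s,b)$, by default $D(s,b)$, and set $b\leftarrow My$.
\item Stop if $\tau=\infty$ or $(1+\tau)\rho s-y\in\K^*$. Otherwise return to step 1.
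\end{enumerate}
\end{algorithm}

\subsection{Important special cases}

For a symmetric cone, \eqref{eq:mean} shows that $P(b\#s^{-1})\in\M(s,b)$. With this choice and $\tau_t=\infty$, Algorithm \ref{algo} is the SCMU algorithm.

For a product of cones, any block-diagonal matrix whose blocks are scalings for the factors is a scaling. For the half-line, \eqref{eq:D} reduces to $b/s$. Applying \eqref{eq:D} to each factor of $\R^d_+$ therefore gives the Lee--Seung update.

For the PSD cone with $F=-\log\det$, we have $H(B)^{-1}Z=BZB$, and \eqref{eq:update} becomes
\[
B\leftarrow\frac{\tr(YB)\,B+B(Y-\lambda S)B}{\tr(SB)},\qquad\lambda=\frac{\tr(SBYB)}{\tr(SBSB)}.
\]
Unlike the update of \cite{SV1}, this requires no matrix inverses or square roots.

\section{Performance Guarantees of the GCMU Algorithm}

We begin with the extension of \eqref{eq:SV}. It says that the conditions which make the update feasible already make \eqref{eq:model} a majorizer of $f$.

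\begin{theorem}\label{thm:major}
Let $\K$ be a proper cone, $a_1,\ldots,a_m\in\itr\K^*$, and $b\in\itr\K$. Every positive definite $M\in\M(\A^\T\A b,b)$ satisfies
\begin{equation}\label{eq:major}
\A^\T\A\preceq M^{-1}.
\end{equation}
Consequently,
\begin{equation}\label{eq:descent}
f(M\A^\T x)\le f(b)-\tfrac12\la\nabla f(b),M\nabla f(b)\ra ,
\end{equation}
and $L$ is non-increasing along Algorithm \ref{algo}, for all choices of scalings and tolerances.
\end{theorem}
\begin{proof}
The matrix $Q=\A^\T\A$ maps $\K$ into $\K^*$, and $MQb=b$. So \eqref{eq:major} is a case of Lemma \ref{lem:PF} below. Since $Q$ is the Hessian of the quadratic $f$, the model \eqref{eq:model} dominates $f$ on $\R^d$. Evaluating it at $M\A^\T x=b-M\nabla f(b)$ gives \eqref{eq:descent}.
\end{proof}

The lemma replaces Lieb's theorem by a classical argument from Perron--Frobenius theory (see \cite[Chapter 1]{BP}).

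\begin{lemma}\label{lem:PF}
Let $M,Q\succeq0$ satisfy $M\K^*\subseteq\K$, $Q\K\subseteq\K^*$, and $MQb=b$ for some $b\in\itr\K$. Then $Q\preceq M^{-1}$ if $M$ is invertible, and $M\preceq Q^{-1}$ if $Q$ is invertible.
\end{lemma}
\begin{proof}
The map $MQ$ preserves $\K$ and fixes $b$, so it maps $[-b,b]_\K$ into itself. This set is a bounded neighbourhood of the origin. Hence the powers of $MQ$ are bounded, and its eigenvalues have modulus at most $1$. If $M$ is invertible, then $M^{1/2}QM^{1/2}$ is similar to $MQ$, so $M^{1/2}QM^{1/2}\preceq I$. If $Q$ is invertible, the same argument applies to $Q^{1/2}MQ^{1/2}$.
\end{proof}

A larger scaling gives a tighter majorizer, so we next ask whether there is a largest one. By Lemma \ref{lem:D}, compactness, and the strict concavity of $\log\det$, the set $\M(s,b)$ has a unique element $G(s,b)\succ0$ of maximal determinant. The next theorem shows that $G$ extends the SCMU scaling to all proper cones. It also characterizes symmetric cones; for a different order-theoretic characterization, see Walsh \cite{Wal}.

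\begin{theorem}\label{thm:best}
For every proper cone $\K\subseteq\R^d$, all $N\in\M(s,b)$ satisfy $N\preceq d\,G(s,b)$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $\M(s,b)$ has a greatest element in the Loewner order for all $s\in\itr\K^*$ and $b\in\itr\K$;
\item[(ii)] $\K$ is linearly isomorphic to a symmetric cone.
\end{enumerate}
If $\K$ is symmetric, the greatest element is $G(s,b)=P(b\#s^{-1})$.
\end{theorem}
\begin{proof}
Write $G=G(s,b)$. The derivative of $\log\det(G+t(N-G))$ at $t=0$ is non-positive. This says that $\tr(G^{-1}N)\le d$, and so $N\preceq dG$. Note also that a greatest element maximizes the determinant, and so must equal $G$.

Suppose that $\K$ is symmetric and $N\in\M(s,b)$. By \eqref{eq:mean}, Lemma \ref{lem:PF} applies to $N$ and $Q=P(b\#s^{-1})^{-1}$, and gives $N\preceq P(b\#s^{-1})$. For invertible $V$, the map $N\mapsto VNV^\T$ is an order isomorphism from the scalings of $(s,b)$ for $\K$ to the scalings of $(V^{-\T}s,Vb)$ for $V\K$. Thus (ii) implies (i).

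Now assume (i). We first observe that, for $\gamma>0$,
\begin{equation}\label{eq:compare}
N\succeq0,\quad N\K^*\subseteq\K,\quad\gamma b-Ns\in\K\qquad\Longrightarrow\qquad N\preceq\gamma\,G(s,b).
\end{equation}
Indeed, with $c=\gamma b-Ns$, the matrix $\gamma^{-1}(N+cc^\T/\la s,c\ra)$ lies in $\M(s,b)$. If $c=0$, we omit the rank-one term.

Fix any interior pair $(s_0,b_0)$ and let $M=G(s_0,b_0)$. Our first step is to show that
\begin{equation}\label{eq:rigid}
G(s,Ms)=M\quad\text{for all }s\in\itr\K^*.
\end{equation}
Put $E(s)=G(s,Ms)-M$. Since $M\in\M(s,Ms)$, we have $E(s)\succeq0$ and $E(s)s=0$. Also $E(s_0)=0$. Take a closed segment in $\itr\K^*$ starting at $s_0$. Choose $\kappa>0$ so that, for every $s$ on the segment, the closed ball of radius $\kappa$ about $Ms$ lies in $\K$.

Let $s,s'$ lie on the segment, with $E(s)=0$, and put $\eta=\|E(s')\|\,\|s-s'\|/\kappa$. The matrix $N=G(s',Ms')$ satisfies $Ns=Ms+E(s')(s-s')$, so $(1+\eta)Ms-Ns\in\K$. By \eqref{eq:compare}, $N\preceq(1+\eta)M$. Therefore
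\[
\|E(s')\|\le\eta\|M\|=\|E(s')\|\,\frac{\|s-s'\|\,\|M\|}{\kappa}.
\]
This forces $E(s')=0$ whenever $\|s-s'\|<\kappa/\|M\|$. Finitely many such steps cover the segment, which proves \eqref{eq:rigid}.

Our second step is to show that $M\K^*=\K$. Let $0\ne v\in\K$. Let $c$ be the projection of $v$ onto the closed convex cone $M\K^*$ for the inner product $(v,w)=\la v,M^{-1}w\ra$. Then $z=c-v$ satisfies $(z,c)=0$ and $\la z,q\ra=(z,Mq)\ge0$ for all $q\in\K^*$. In particular, $z\in\K$.

For $t>0$, put $s=M^{-1}c+ts_0\in\itr\K^*$, so that $Ms-v=z+tb_0\in\K$. Applying \eqref{eq:compare} and \eqref{eq:rigid} to $N=vv^\T/\la s,v\ra$ gives $N\preceq M$. Evaluating both quadratic forms at $M^{-1}v$ gives $(v,v)\le\la s,v\ra$. Letting $t\to0$, we obtain $(v,v)\le(c,v)$, that is,
\[
0\le(z,v)=(z,c-z)=-(z,z).
\]
Hence $z=0$ and $v\in M\K^*$.

It follows that $(M^{-1/2}\K)^*=M^{1/2}\K^*=M^{-1/2}\K$, so the cone $M^{-1/2}\K$ is self-dual. Since $(s_0,b_0)$ was arbitrary, every $G(s,b)$ maps $\K^*$ onto $\K$. Thus $G(s,b')G(s,b)^{-1}$ is an automorphism of $\K$ sending $b$ to $b'$. So $\K$ is homogeneous, and $M^{-1/2}\K$ is symmetric.
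\end{proof}

Monotonicity does not by itself imply that the sub-problem gets solved. Our main technical result shows that the barrier scaling does solve it, and determines the rate.

\begin{theorem}\label{thm:rate}
Let $\K$ be a proper cone with a $\nu$-barrier, let $a_1,\ldots,a_m\in\itr\K^*$, and let $0\ne x\in\R^m_+$. Starting from any $b_0\in\itr\K$, define
\[
b_{k+1}=D(\A^\T\A b_k,b_k)\,\A^\T x .
\]
Then \eqref{eq:sub} has a minimizer $b_*$, and
\begin{equation}\label{eq:upper}
\limsup_{k\to\infty}\,k\big(f(b_k)-f(b_*)\big)\le16\nu\|\A b_*\|^2\le16\nu\|x\|^2 .
\end{equation}
If $\nabla f(b_*)\ne0$, then also
\begin{equation}\label{eq:lower}
\liminf_{k\to\infty}\,k\big(f(b_k)-f(b_*)\big)\ge\|\A b_*\|^2>0 .
\end{equation}
\end{theorem}
\begin{proof}
We first show that the normalized iterates follow a perturbed mirror descent on a base of $\K$. We then deduce the theorem from two estimates, which are proved in Lemmas \ref{lem:restart} and \ref{lem:average}.

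\emph{Normalization.} The set $\Omega=\{p\in\K:\la y,p\ra=1\}$ is compact, and $\sigma(p)=\|\A p\|^2$ is positive on it. For $p\in\Omega$,
\begin{equation}\label{eq:ray}
\min_{t\ge0}f(tp)=f\big(p/\sigma(p)\big)=\frac{\|x\|^2}2-\frac1{2\sigma(p)} .
\end{equation}
Let $\Omega_*$ be the set of minimizers of $\sigma$ on $\Omega$. By \eqref{eq:ray}, the minimizers of $f$ are the points $b_*=p_*/\sigma(p_*)$ with $p_*\in\Omega_*$, and $\|\A b_*\|^2=1/\sigma(p_*)\le\|x\|^2$. Multiplying $x$ by $c>0$ multiplies $b_*$ and all $b_k$, $k\ge1$, by $c$, and it multiplies each side of \eqref{eq:upper} and \eqref{eq:lower} by $c^2$. We may therefore assume that $\min_\Omega\sigma=1$.

Put $p_k=b_k/\la y,b_k\ra$ and
\[
s_k=\A^\T\A p_k,\quad\sigma_k=\sigma(p_k),\quad\varepsilon_k=\sigma_k-1,\quad u_k=u(p_k),\quad H_k=H(p_k).
\]
For $p_*\in\Omega_*$ and $e_k=\A(p_k-p_*)$, the optimality of $p_*$ gives
\begin{equation}\label{eq:opt}
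\la\A p_*,e_k\ra\ge0,\qquad\|e_k\|^2=\varepsilon_k-2\la\A p_*,e_k\ra\le\varepsilon_k .
\end{equation}
Let $\Pi_k$ and $\lambda_k$ be as in \eqref{eq:D} and \eqref{eq:update} for the pair $(s_k,p_k)$. Set
\[
h_k=\Pi_ky=H_k^{-1}(y-\lambda_ks_k),\qquad\delta_k=\|h_k\|_{p_k}^2=\la y,h_k\ra,
\]
where the last equality uses \eqref{eq:Pi}. By the scale invariance in Lemma \ref{lem:D},
\begin{equation}\label{eq:p}
b_{k+1}=\frac{p_k+h_k}{\sigma_k},\qquad p_{k+1}=\frac{p_k+h_k}{1+\delta_k}.
\end{equation}

We apply \eqref{eq:descent} at the point $p_k/\sigma_k$. The gradient there is $g=s_k/\sigma_k-y$, which satisfies $\la g,p_k\ra=0$ and $\la g,\Pi_kg\ra=\delta_k$. Together with \eqref{eq:ray}, this gives
\[
-\frac1{2\sigma_{k+1}}\le f(b_{k+1})-\frac{\|x\|^2}2\le-\frac{1+\delta_k}{2\sigma_k}.
\]
Hence $\sigma_k-\sigma_{k+1}\ge\delta_k\sigma_{k+1}\ge\delta_k$. So $\sigma_k$ is non-increasing, and
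\begin{equation}\label{eq:tail}
\sum_{i\ge k}\delta_i\le\varepsilon_k,\qquad f(b_{k+1})-f(b_*)\le\varepsilon_k/2 .
\end{equation}

\emph{The dual recursion.} Pairing $H_kh_k=y-\lambda_ks_k$ with $p_k$ and using \eqref{eq:homog}, we get
\begin{equation}\label{eq:lambda}
1-\lambda_k\sigma_k=\la u_k,h_k\ra,\qquad|\la u_k,h_k\ra|\le\sqrt{\nu\delta_k}.
\end{equation}
Thus $\lambda_k\sigma_k\to1$. Discarding finitely many iterates does not affect the limits in the theorem. So we may assume that $\delta_k\le1/4$ for all $k$, and that $\lambda_k$ stays between two positive constants.

By \eqref{eq:p}, \eqref{eq:homog}, and \eqref{eq:taylor}, we have $u_{k+1}=(1+\delta_k)(u_k-H_kh_k+r_k')$ with $\|r_k'\|_{p_k}^*\le2\delta_k$. Put $r_k=\delta_ku_k-\delta_kH_kh_k+(1+\delta_k)r_k'$. By \eqref{eq:recession}, the inner products of these three terms with $z\in\K$ are at most $1$, $\frac12$, and $\frac52$ times $\delta_k\la u_k,z\ra$ in absolute value. Therefore
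\begin{equation}\label{eq:dual}
u_{k+1}=u_k+\lambda_ks_k-y+r_k,\qquad|\la r_k,z\ra|\le4\delta_k\la u_k,z\ra\quad\text{for all }z\in\K .
\end{equation}

\emph{The upper bound.} The two estimates we need are the following. For all $p_*\in\Omega_*$, $\theta\in(0,1)$, and $j<k$,
\begin{equation}\label{eq:restart}
\varepsilon_k\le\theta\varepsilon_j+\frac{2\exp(8\varepsilon_j)}{\sum_{i=j}^{k-1}\lambda_i}\Big(\nu\log\frac1\theta+\theta\nu+(1-\theta)\la u_j,p_*\ra\Big).
\end{equation}
For some $p_*\in\Omega_*$,
\begin{equation}\label{eq:average}
\sum_{k<N}\lambda_k\la u_k,p_*\ra\le(\nu+o(1))N\qquad\text{as }N\to\infty.
\end{equation}
Taking $j=0$ and $\theta=1/k$ in \eqref{eq:restart} already gives
\begin{equation}\label{eq:rough}
\varepsilon_k=O(\log k/k),\qquad\text{and hence }\ \lambda_k\to1 .
\end{equation}
We use \eqref{eq:average} to remove the logarithm. Its terms are non-negative. Taking $N=\lfloor k/2\rfloor+1$, we find an index $j\in[k/4,k/2]$ with $\la u_j,p_*\ra\le2\nu+o(1)$. Apply \eqref{eq:restart} with this $j$ and $\theta=1/8$. We have $\sum_{i=j}^{k-1}\lambda_i\ge(1-o(1))k/2$ and $\log8+\frac18+\frac74<4$. So, for all large $k$,
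\[
k\varepsilon_k\le\tfrac18k\varepsilon_j+16\nu\le\tfrac12j\varepsilon_j+16\nu .
\]
By induction, $k\varepsilon_k$ is bounded. Taking upper limits then gives $\limsup k\varepsilon_k\le32\nu$, and \eqref{eq:upper} follows from \eqref{eq:tail}.

\emph{The lower bound.} Put $g_*=\nabla f(b_*)$. By optimality, $g_*\in\K^*$ and $\la g_*,b_*\ra=0$. By \eqref{eq:opt} and \eqref{eq:rough}, $\lambda_ks_k-y\to g_*$. For fixed $z\in\K$, \eqref{eq:dual} gives $\la u_{k+1},z\ra\le(1+4\delta_k)\la u_k,z\ra+O(1)$, so $\la u_k,z\ra=O(k)$. Since $\sum_i\delta_i<\infty$, it follows that
\[
\sum_{i<k}|\la r_i,z\ra|=O\Big(\sum_{i<k}(i+1)\delta_i\Big)=o(k).
\]
As $\K$ spans $\R^d$, summing \eqref{eq:dual} yields the first statement in
\begin{equation}\label{eq:drift}
u_k/k\to g_*,\qquad f(b_k)-f(b_*)\ge\la g_*,b_k\ra=(1+o(1))\la g_*,p_k\ra .
\end{equation}
The second follows from convexity and \eqref{eq:p}. Now suppose $g_*\ne0$ and fix $z\in\itr\K$. By \eqref{eq:dikin} and \eqref{eq:recession},
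\[
0<\la g_*,z\ra\le\|g_*\|_{p_k}^*\|z\|_{p_k}\le\la g_*,p_k\ra\la u_k,z\ra=(1+o(1))\,k\la g_*,p_k\ra\la g_*,z\ra .
\]
Thus $\liminf k\la g_*,p_k\ra\ge1$, which proves \eqref{eq:lower}.
\end{proof}

We now prove \eqref{eq:restart}, keeping the notation above. We compare the iterates with a minimizer shifted into the interior. This is a known device for mirror descent with barriers; see \cite{LFN} and \cite[Section 3.2]{DMT}. Here we must also absorb the errors $r_k$.

\begin{lemma}\label{lem:restart}
Inequality \eqref{eq:restart} holds for all $p_*\in\Omega_*$, $\theta\in(0,1)$, and $j<k$.
\end{lemma}
\begin{proof}
For $z\in\Omega\cap\itr\K$, define $W_k(z)=F(z)-F(p_k)+\la u_k,z\ra$. Convexity of $F$ at $2p_k$ gives $F(z)\ge F(p_k)-\nu\log2-\frac12\la u_k,z\ra+\nu$. Hence
\begin{equation}\label{eq:Wpos}
W_k(z)\ge\tfrac12\la u_k,z\ra\ge0 .
\end{equation}
By \eqref{eq:p}, convexity, and \eqref{eq:lambda},
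\[
F(p_{k+1})\ge F(p_k+h_k)\ge F(p_k)-\la u_k,h_k\ra=F(p_k)-1+\lambda_k\sigma_k .
\]
Combining this with \eqref{eq:dual} and $\la y,z\ra=1$, we obtain
\[
W_{k+1}(z)-W_k(z)\le\lambda_k\big(\la s_k,z\ra-\sigma_k\big)+4\delta_k\la u_k,z\ra .
\]
Now $\la s_k,z\ra=\la\A p_k,\A z\ra\le\frac12(\sigma_k+\sigma(z))$. So, by \eqref{eq:Wpos},
\begin{equation}\label{eq:Wstep}
W_{k+1}(z)\le(1+8\delta_k)W_k(z)+\tfrac12\lambda_k\big(\sigma(z)-\sigma_k\big).
\end{equation}
Next, since $F$ is non-increasing along $\K$, every $p\in\Omega$ satisfies $F(\theta p_j+(1-\theta)p)\le F(\theta p_j)$. Therefore
\begin{equation}\label{eq:Wstart}
W_j\big(\theta p_j+(1-\theta)p\big)\le\nu\log\tfrac1\theta+\theta\nu+(1-\theta)\la u_j,p\ra .
\end{equation}

If $\varepsilon_k\le\theta\varepsilon_j$, there is nothing to prove. Otherwise take $z=\theta p_j+(1-\theta)p_*$. By convexity, $\sigma(z)-\sigma_i\le\theta\varepsilon_j-\varepsilon_k<0$ for $j\le i<k$. Iterating \eqref{eq:Wstep} and using \eqref{eq:tail} gives
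\[
0\le W_k(z)\le\exp(8\varepsilon_j)\,W_j(z)-\tfrac12(\varepsilon_k-\theta\varepsilon_j)\sum_{i=j}^{k-1}\lambda_i .
\]
Together with \eqref{eq:Wstart}, this is \eqref{eq:restart}.
\end{proof}

It remains to prove \eqref{eq:average}, where we exploit the fact that the loss is quadratic. We may use \eqref{eq:rough}, which depends only on Lemma \ref{lem:restart}.

\begin{lemma}\label{lem:average}
Inequality \eqref{eq:average} holds for some $p_*\in\Omega_*$.
\end{lemma}
\begin{proof}
We first bound the errors on sublevel sets. Let $p\in\Omega$ satisfy $\sigma(p)\le\sigma_k$. Put $\theta=1/(k+2)$ and $z=\theta p_0+(1-\theta)p$. Then $\sigma(z)-\sigma_i\le\theta\sigma_0$ for $i<k$. By \eqref{eq:Wpos}, \eqref{eq:Wstep}, and \eqref{eq:Wstart},
\[
\la u_k,p\ra\le4W_k(z)\le4\exp(8\varepsilon_0)\Big(W_0(z)+\tfrac12\theta\sigma_0\sum_{i<k}\lambda_i\Big)\le C\log(k+2),
\]
where $C$ depends on neither $k$ nor $p$. With $\omega_k=4C\delta_k\log(k+2)$, \eqref{eq:dual} gives
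\begin{equation}\label{eq:omega}
|\la r_k,p\ra|\le\omega_k\qquad\text{for all }p\in\Omega\text{ with }\sigma(p)\le\sigma_k .
\end{equation}
By \eqref{eq:tail} and \eqref{eq:rough}, the sum of $\omega_k$ over $2^\ell\le k<2^{\ell+1}$ is $O(\ell^22^{-\ell})$. Hence $\sum_k\omega_k<\infty$.

Next we choose $p_*$. By \eqref{eq:omega}, the linear functions $\phi_k(p)=\la u_0+\sum_{i<k}r_i,\,p\ra$ converge uniformly on the compact set $\Omega_*$ to a continuous function $\phi$. Let $p_*$ minimize $\phi$ on $\Omega_*$. For $k\ge\ell$, \eqref{eq:omega} gives $\phi_k(p_k)\ge\phi_\ell(p_k)-\sum_{i\ge\ell}\omega_i$. All limit points of $(p_k)$ lie in $\Omega_*$, so
\[
\liminf_{k\to\infty}\phi_k(p_k)\ge\min_{\Omega_*}\phi_\ell-\sum_{i\ge\ell}\omega_i\ge\phi(p_*)-2\sum_{i\ge\ell}\omega_i .
\]
Letting $\ell\to\infty$, we conclude that $\liminf_k\phi_k(p_k-p_*)\ge0$.

Finally, let $e_k=\A(p_k-p_*)$ and $S_k=\sum_{i<k}\lambda_ie_i$. We sum \eqref{eq:dual} and pair the result with $p_k-p_*$, which is orthogonal to $y$. Using \eqref{eq:opt}, we get
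\[
\nu-\la u_k,p_*\ra=\phi_k(p_k-p_*)+\sum_{i<k}\lambda_i\la\A p_*+e_i,e_k\ra\ge\la S_k,e_k\ra-o(1).
\]
After multiplication by $\lambda_k$, the terms $\la S_k,e_k\ra$ telescope:
\[
\sum_{k<N}\lambda_k\la S_k,e_k\ra=\tfrac12\|S_N\|^2-\tfrac12\sum_{k<N}\lambda_k^2\|e_k\|^2\ge-o(N),
\]
because $e_k\to0$. Since $\lambda_k\to1$, the last two displays give \eqref{eq:average}.
\end{proof}

Our last theorem concerns the non-convex problem. For families $a=(a_i)$ in $\K^*$ and $b=(b_j)$ in $\K$, define
\[
\Gamma(a,b)=L(a,b)-\min\Big\{\inf_{a'}L(a',b),\ \inf_{b'}L(a,b')\Big\},
\]
where the infima range over feasible families. This is the most that can be gained by re-optimizing one family. The proof combines Theorem \ref{thm:rate} with the standard argument for two-block minimization \cite{GS}.

\begin{theorem}\label{thm:kkt}
Run Algorithm \ref{algo} on any proper cone, with the barrier scalings and finite tolerances $\tau_t\downarrow0$. Then every round terminates. The output $(a^t,b^t)$ of round $t$ satisfies $\Gamma(a^t,b^t)\to0$, and
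\begin{equation}\label{eq:rounds}
\min_{1\le t\le T}\Gamma(a^t,b^t)\le\frac{\|X\|_F^2}T\Big(\frac12+\sum_{t=1}^T\tau_t\Big).
\end{equation}
Every limit point $(a,b)$ satisfies the KKT conditions: with $R_{ij}=\la a_i,b_j\ra-X_{ij}$, for all $i$ and $j$,
\begin{equation}\label{eq:KKT}
\sum_\ell R_{i\ell}b_\ell\in\K\cap a_i^\perp,\qquad\sum_\ell R_{\ell j}a_\ell\in\K^*\cap b_j^\perp .
\end{equation}
\end{theorem}
\begin{proof}
Consider the refinement of a vector $b_j$; the $a_i$ are treated in the same way. At step 1, put $\bar b=\rho b$. This point minimizes $f$ on the ray through $b$. Hence $f(\bar b)\le\min\{f(b),f(0)\}$ and $\la\nabla f(\bar b),\bar b\ra=0$. The last identity implies $\|\A\bar b\|\le\|x\|$.

Suppose the refinement never stops. By Theorem \ref{thm:rate}, $\frac12\|\A(\bar b-b_*)\|^2\le f(\bar b)-f(b_*)\to0$. Since $\rho s=\A^\T\A\bar b$, it follows that
\[
(1+\tau)\rho s-y\ \longrightarrow\ \nabla f(b_*)+\tau\A^\T\A b_* .
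\]
The limit lies in $\itr\K^*$, because $\nabla f(b_*)\in\K^*$ and $b_*\ne0$. So the test in step 3 is eventually passed, a contradiction.

In the final pass, $M\in\M(s,b)=\M(\rho s,\bar b)$, so $f(My)\le f(\bar b)$ by Theorem \ref{thm:major}. Convexity and the test then give
\[
f(My)-f(b_*)\le\la\nabla f(\bar b),\bar b-b_*\ra=\la y-\rho s,b_*\ra\le\tau\la\A\bar b,\A b_*\ra\le\tau\|x\|^2 .
\]
Write $L_t=L(a^t,b^t)$. Summing this bound over the columns in round $t$, and over the rows in round $t+1$, we obtain
\[
L_t\le\inf_{b'}L(a^t,b')+\tau_t\|X\|_F^2,\qquad L_{t+1}\le L(a^{t+1},b^t)\le\inf_{a'}L(a',b^t)+\tau_t\|X\|_F^2 .
\]
Thus $\Gamma(a^t,b^t)\le L_t-L_{t+1}+\tau_t\|X\|_F^2$. This tends to zero, since $L_t$ is non-increasing and non-negative. Also $L_1\le\frac12\|X\|_F^2$, because $f(\bar b)\le f(0)$. Summing over $t$ gives \eqref{eq:rounds}.

Finally, for fixed feasible $b'$ we have $L(a^t,b^t)\le L(a^t,b')+\Gamma(a^t,b^t)$. At a limit point $(a,b)$, this shows that $b$ minimizes $L(a,\cdot)$. Likewise $a$ minimizes $L(\cdot,b)$. The optimality conditions of these two convex problems are \eqref{eq:KKT}.
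\end{proof}

The same proof applies if each refinement begins with finitely many updates using other positive definite scalings, such as SCMU steps. The theorem does not assert that limit points exist, and \eqref{eq:rounds} counts rounds rather than individual updates. With one update per round, Theorem \ref{thm:major} still gives monotonicity, and by \eqref{eq:descent} interior fixed points are stationary. We do not prove \eqref{eq:KKT} for boundary limit points of that schedule.

\section{An Example Attaining the Rate}

The bounds \eqref{eq:upper} and \eqref{eq:lower} differ by a factor $16\nu$. We close by showing that the factor $\nu$ in the upper bound is necessary. Let $\K=\R^d_+$ with $d\ge2$, treated as a single cone with the barrier $F(b)=-\sum_\ell\log b(\ell)$, so that $\nu=d$. Take
\[
a_1=(1,1,\ldots,1)^\T,\qquad a_2=(1,2,\ldots,2)^\T,\qquad x=(\sqrt2,0)^\T .
\]
At $b_*=(1,0,\ldots,0)^\T/\sqrt2$ the gradient is $g_*=(0,1,\ldots,1)^\T/\sqrt2$. Hence $b_*$ is optimal, and $\|\A b_*\|=1$. Since $u_k(\ell)=1/p_k(\ell)$, the first part of \eqref{eq:drift} gives $k\,g_*(\ell)\,p_k(\ell)\to1$ for each $\ell\ge2$. The second part then gives, from every interior starting point,
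\[
\liminf_{k\to\infty}\,k\big(f(b_k)-f(b_*)\big)\ge(\nu-1)\|\A b_*\|^2 .
\]
Thus the constant $16\nu$ in Theorem \ref{thm:rate} cannot be replaced by anything smaller than $\nu-1$.

\end{document}
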